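# Sharp score accuracy thresholds for annealed Langevin dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Langevin dynamics generates samples by running Langevin steps with estimated scores at decreasing noise levels. Its known guarantees require the $L^2$ score error $\varepsilon$ to shrink polynomially with the dimension $d$, while those for reverse diffusion do not. We show that this difference is real and determine its size up to logarithms. For every data distribution, there is a score estimate with error $\tilde O(d^{-1/4})$ that defeats every choice of decreasing noise levels and step sizes. For every log-concave distribution, error $\tilde\Omega(d^{-1/4})$ is tolerated. Under a Poincaré or log-Sobolev inequality with normalized constant $\kappa\le d$, the worst-case threshold is $\tilde\Theta((\kappa d)^{-1/4})$. For $L^r$ error and bounded $\kappa$, it is $\tilde\Theta(d^{-1/(2r)})$. All results concern the discrete algorithm and need no smoothness assumptions.

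## 1 Introduction

The first score-based generative model, due to Song and Ermon [SE19], sampled by annealed Langevin dynamics. Later models added *predictor* steps, which simulate a reverse SDE [SSK+21]. Lee, Lu and Tan [LLT22] gave polynomial guarantees for both methods with $L^2$-accurate scores. Their accuracy requirement is much stricter without the predictor. This is a comparison of two sufficient conditions, so it leaves a question open: **how accurate must the score be when there is no predictor?**

Unlike discretization error, this cost cannot be paid with computation. Fast annealing leaves the region where the score was learned, and slow annealing gives the sampler time to find the rare places where the score is wrong. We find the error at which no schedule avoids both failures.

### 1.1 Background

**The sampler.** Let $p$ be a distribution on $\mathbb R^d$ and $p_t=p*N(0,tI_d)$. Fix noise variances $0<t_{\min}<t_{\max}$. The goal is to sample from $p_{t_{\min}}$ using estimates $s_t$ of $\nabla\ln p_t$.

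> **Algorithm 1 (Annealed Langevin dynamics [SE19]).**
> The input is a *schedule*: levels $t_{\max}\ge t_0\ge\dots\ge t_{N-1}\ge t_{\min}$ and step sizes $h_i>0$. Draw $x_0\sim N(0,t_{\max}I_d)$, iterate
> $$x_{i+1}=x_i+h_i\,s_{t_i}(x_i)+\sqrt{2h_i}\,\xi_i,\qquad \xi_i\sim N(0,I_d),$$
> and return $x_N$, whose law we call $q$.

Levels may repeat, so this includes taking many steps at each level.

**The error.** We measure the error at level $t$ by $\sqrt t\,\|s_t-\nabla\ln p_t\|_{L^r(p_t)}$, which is invariant under rescaling space. For $r=2$, its square is the excess denoising loss, weighted as in [SE19]. On this scale the score itself has size $O(\sqrt d)$.

### 1.2 Prior work and challenges for theory

**Sufficient conditions.** Theorem 2.2 of [LLT22] treats smooth log-Sobolev distributions and requires unnormalized error $\tilde O(d^{-3.25})$. The best general analysis we know is the action bound of Guo, Tao and Chen [GTC24], applied to this path by Cordero-Encinar, Akyildiz and Duncan [CAD25]. In our normalization it works as follows. If the level falls at speed $\nu$, the diffusion with drift $(1+\nu/2)\nabla\ln p_t$ has marginals exactly $p_t$. Girsanov's theorem then gives a KL error of order $\nu d+\varepsilon^2/\nu$ per halving of $t$, which requires $\varepsilon\lesssim d^{-1/2}$.

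Other work uses log-Sobolev inequalities along the path [HZ26, NBLV26], exponential moments of the score error [YW22], or $L^4$ errors in posterior sampling [XGP25].

The reverse SDE, by contrast, reaches TV error $O(\varepsilon\sqrt{\ln(t_{\max}/t_{\min})})$ [CCL+23, BDDD24]. Under a Poincaré inequality, Giapitzakis, Moitra, Risteski and Rohatgi [GMRR26] show that only a term of order $\varepsilon^2$ accumulates over time. Our Theorem 2.1 has the same shape when $r=2$. The extra difficulty here is that the exact annealed dynamics does not have marginals $p_t$.

**Obstructions.** At a single level, an accurate score can mislead Langevin dynamics in the long run [LLT22, Appendix D] or from a cold start [CCSW26, GTYZ26]. Annealing for a moderate time is designed to avoid these two failures. Xun and Price [XP26] show that $\tilde\Omega(\sqrt d)$ levels can be necessary, which bounds computation rather than accuracy. We know of no earlier result showing that annealed Langevin dynamics needs an accuracy that improves polynomially with $d$.

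Our upper bounds must beat the path-space argument, since at the speeds we use its term $\nu d$ is large. Our lower bounds must handle all schedules, including steps too large to approximate a diffusion.

### 1.3 Notation and organization

The exponent $r\ge2$ is fixed. The constants $c,K,d_0$ and those hidden in $\lesssim$, $\asymp$ and $O$ depend only on $r$. Tildes hide powers of $\ln d$. We write $X\sim p$, and $\xi$ is an independent standard Gaussian. The Poincaré and log-Sobolev constants of $p$ are $C_{\rm P}\le C_{\rm LS}$. For finite measures, $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

Section 2 gives the upper bounds and Section 3 the lower bounds. Section 4 presents the main tools, and the appendices complete the proofs.

## 2 Results on sufficient score accuracy

**Assumption 1.** We have $t_{\max}\ge9t_{\min}$ and $(\mathbb E|X|^{16r})^{1/(16r)}\le\delta\sqrt{t_{\max}}$ for some $\delta\in(0,1/2]$.

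This says that the initial noise covers the data, as recommended in practice [SE20]. Put $\ell=\ln\frac{d\,t_{\max}}{\delta\,t_{\min}}$.

**Assumption 2.** For every $t\in[t_{\min},t_{\max}]$, the estimate $s_t:\mathbb R^d\to\mathbb R^d$ is measurable and
$$\|s_t-\nabla\ln p_t\|_{L^r(p_t)}\le\varepsilon/\sqrt t .$$

### 2.1 Distributions with a Poincaré inequality

**Theorem 2.1 (Poincaré data).** Suppose Assumptions 1 and 2 hold and $1+C_{\rm P}/t_{\min}\le\kappa\le d$. There is a schedule with $\mathrm{poly}(d,\ell,1/\delta)$ steps, depending only on $d,\kappa,\delta,t_{\min},t_{\max}$, such that
$$\mathrm{TV}(q,p_{t_{\min}})\lesssim\delta+\varepsilon\sqrt{\kappa\ell}+\ell\sqrt{d/\kappa}\,\big(\varepsilon\sqrt{\kappa\ell}\big)^r .$$

For $r=2$ the last term is $\ell^2\sqrt{\kappa d}\,\varepsilon^2$, and it dominates the middle term once $\varepsilon\ge d^{-1/2}$. The case $r>2$ quantifies the suggestion in [LLT22, Section 4] that higher moments of the error should help.

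### 2.2 Log-concave distributions

For log-concave data the dependence on $\kappa$ disappears, however slowly Langevin dynamics mixes.

**Theorem 2.2 (Log-concave data).** Suppose Assumptions 1 and 2 hold and $p$ is log-concave. There is a schedule with $\mathrm{poly}(d,\ell,1/\delta)$ steps, depending only on $d,\delta,t_{\min},t_{\max}$, such that
$$\mathrm{TV}(q,p_{t_{\min}})\lesssim\delta+\ell\,d^{1/4}\varepsilon/\sqrt\delta .$$

## 3 Results on necessary score accuracy

### 3.1 An obstruction for every distribution

**Theorem 3.1 (Every distribution, every schedule).** Let $d\ge d_0$ and $\varepsilon\le1$, and let $p$ be any distribution satisfying Assumption 1. There is one estimate $(s_t)$ satisfying Assumption 2 such that, for every schedule,
$$\mathbb P\Big(|x_N|\le\tfrac12\sqrt{d\,t_{\max}}\Big)\le K\exp\Big(-\frac{c\sqrt d\,\varepsilon^r}{(\ln d)^{(r-1)/2}}\Big).$$
Under $p_{t_{\min}}$, the same ball has probability $1-O(d^{-2r})$. Moreover, if $\nabla\ln p_t$ is $L_t$-Lipschitz, then $s_t$ is $O(L_t+t^{-1}\ln d)$-Lipschitz.

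For example, with $L^2$ error $d^{-1/5}$, the sampler halves the initial noise with probability at most $\exp(-d^{1/10-o(1)})$. The reverse SDE, given the same estimate, has vanishing score-induced error when $t_{\max}/t_{\min}$ is polynomial in $d$. The proof also allows levels and step sizes to depend on past iterates, provided the levels never increase.

**Remark (Other paths).** Rescaling the data along the path does not remove the obstruction. Consider the laws of $\alpha(t)X+\sqrt t\,\xi$ for any function $\alpha$, such as the variance-preserving choice $\sqrt{1-t}$. If the data lie in a subspace of codimension $n$, the normal component of the score is $-x_\perp/t$. Replace it by the estimate of Theorem 3.1 for a point mass in $\mathbb R^n$. The normal coordinates evolve on their own, so error $\tilde O(n^{-1/(2r)})$ defeats every schedule.

### 3.2 Dependence on the log-Sobolev constant

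**Theorem 3.2 (Log-Sobolev data).** Let $r=2$, $d\ge d_0$, $1\le\kappa\le d$ and $t_{\max}\ge9t_{\min}$. There is a distribution $p$ with $C_{\rm LS}\lesssim\kappa t_{\min}$, whose scores $\nabla\ln p_t$ are all $O(1/t_{\min})$-Lipschitz, with the following property. For every $\varepsilon\ge Kd^{-1/2}\ln^2d$ there is one estimate satisfying Assumption 2 such that, for every schedule,
$$\mathrm{TV}(q,p_{t_{\min}})\ge\min\{\tfrac13,\;c\sqrt{\kappa d}\,\varepsilon^2\}.$$

This matches the score term of Theorem 2.1 in $\kappa$, $d$ and $\varepsilon$, up to the factor $\ell^2$.

Define the *tolerance* $\varepsilon_r^*(p)$ as the supremum of those $\varepsilon$ for which some schedule achieves $\mathrm{TV}(q,p_{t_{\min}})\le1/4$ for all estimates satisfying Assumption 2. The four theorems give the following answer to our question.

**Corollary 3.3.** Suppose Assumption 1 holds with $\delta$ a small enough constant, and $t_{\max}/t_{\min}\le d^{O(1)}$.

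1. Every $p$ has $\varepsilon^*_r(p)=\tilde O(d^{-1/(2r)})$. If $C_{\rm P}=O(t_{\min})$, then $\varepsilon^*_r(p)=\tilde\Theta(d^{-1/(2r)})$.
2. Every log-concave $p$ has $\varepsilon_2^*(p)=\tilde\Theta(d^{-1/4})$.
3. Let $K\le\kappa\le d$ and $t_{\max}\ge Kd\,t_{\min}$. The infimum of $\varepsilon_2^*(p)$ over distributions with $1+C_{\rm P}/t_{\min}\le\kappa$ is $\tilde\Theta((\kappa d)^{-1/4})$. The same holds with $C_{\rm LS}$ in place of $C_{\rm P}$.

## 4 Theoretical framework and proof sketches

Let the level fall as $t(\tau)=t(0)-\nu\tau$ for $\tau\in[0,T]$, staying in $[t_{\min},t_{\max}]$, where $0\le\nu\le1$. The *exact annealed diffusion* and its *normalized duration* are
$$dY_\tau=\nabla\ln p_{t(\tau)}(Y_\tau)\,d\tau+\sqrt2\,dB_\tau,\qquad \mathcal A=\int_0^T\frac{d\tau}{t(\tau)}.$$
Take a grid $0=\tau_0<\dots<\tau_n=T$ with $\tau_{i+1}-\tau_i\le\eta\,t(\tau_{i+1})$, where $\eta\le1/d$. Using the drift $s_{t(\tau_i)}(Y_{\tau_i})$ on $[\tau_i,\tau_{i+1})$ gives an interpolation of Algorithm 1. Let $P$ and $Q$ be the path laws of the exact and interpolated processes, started from the same measure of mass at most one.

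Like the framework of [LLT22], ours discards a bad event and controls the density of what remains. Our bad event is that the likelihood ratio of the path reaches 2.

**Theorem 4.1 (Truncating the likelihood ratio).** Suppose Assumption 2 holds and $k\ge2$. Let $\zeta$ be a stopping time, possibly infinite. Suppose that for each $\tau\le T$ the measure $P(Y_\tau\in\cdot\,,\ \tau<\zeta)$ has a density $f_\tau$ with respect to $p_{t(\tau)}$, with $\|f_\tau\|_{L^k(p_{t(\tau)})}\le4$. Put $\gamma=P(\zeta\le T)+n4^{-k}$. Then:

1. $\mathrm{TV}(P,Q)\lesssim\gamma+\varepsilon\sqrt{\mathcal A}+d\sqrt{\eta\mathcal A}$.
2. There is a measure $Q'$ with $Q'\le Q$, $Q'\le2P$ and $\mathrm{TV}(Q,Q')\lesssim\gamma+(\varepsilon^2\mathcal A)^{r/2}+d^2\eta\mathcal A$.

*Proof.* Both drifts are bounded along each continuous path, and neither process explodes (Fact D.1). So Girsanov's formula applies [LS01, Chapter 7]. The likelihood ratio $dQ/dP$ up to time $\tau$ is
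$$\Phi_\tau=\exp\big(M_\tau-\tfrac12\langle M\rangle_\tau\big),\qquad M_\tau=\tfrac1{\sqrt2}\int_0^\tau\langle e,dB\rangle,$$
where $e$ is the difference of the drifts.

Write $v_\tau=\nabla\ln p_{t(\tau)}(Y_\tau)$. For $\tau\in[\tau_i,\tau_{i+1})$ define
$$e'_\tau=\big(s_{t(\tau_i)}(Y_{\tau_i})-v_{\tau_i}\big)\mathbf 1\{\tau_i<\zeta,\ f_{\tau_i}(Y_{\tau_i})\le16\},\qquad e''_\tau=(v_{\tau_i}-v_\tau)\mathbf 1\{\tau<\zeta\}.$$
We have $P(\tau_i<\zeta,\ f_{\tau_i}(Y_{\tau_i})>16)\le4^k16^{1-k}$. Hence $e=e'+e''$ outside an event of $P$-measure at most $16\gamma$. Assumption 2 gives $\|e'_\tau\|_{L^r(P)}\le4\varepsilon/\sqrt{t(\tau)}$. By Minkowski's inequality and Lemma A.1,
$$\mathbb E_P\Big(\int_0^T|e'|^2\Big)^{r/2}\lesssim(\varepsilon^2\mathcal A)^{r/2},\qquad \mathbb E_P\int_0^T|e''|^2\lesssim d^2\eta\mathcal A. \tag{1}$$

For the first claim, $\mathrm{TV}(P,Q)=\mathbb E_P(1-\Phi_T)_+$ and $(1-\Phi_T)_+\le|M_T|+\langle M\rangle_T^{1/2}$. Apply the Itô isometry and (1) outside the exceptional event.

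For the second, let $E$ be the event that $\Phi$ reaches 2 by time $T$, and let $Q'$ be the restriction of $Q$ to $E^c$. Then $Q'\le2P$. Since $\Phi$ is continuous, optional stopping gives
$$Q(E)=2P(E)\le2P\big(\sup\nolimits_\tau M_\tau\ge\ln2\big).$$
Outside the exceptional event, split $M$ according to $e'+e''$. Apply Markov's and the Burkholder–Davis–Gundy inequalities, with exponent $r$ for the first part and 2 for the second, and use (1). ∎

Each truncation may double the density. The next result shows that the dynamics recovers this factor while the level keeps falling. It adapts the Rényi computations of [VW19, CEL+22] to a moving target.

**Proposition 4.2 (The warm start regenerates).** Let $1+C_{\rm P}/t_{\min}\le\kappa$, $k\ge2$ and $\nu\le1/(2k\sqrt{\kappa d})$. Start $Y$ from a measure of mass at most one, and let $f_\tau$ be the density of $Y_\tau$ with respect to $p_{t(\tau)}$. Then
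$$\|f_T\|_k^k\le\max\big\{2^k,\ e^{-\mathcal A/(4\kappa)}\|f_0\|_k^k\big\}.$$

*Proof sketch of Theorem 2.1.* Take $k\asymp\ell$ and split the run into $O(\ell\sqrt{d/\kappa})$ blocks of normalized duration $\Theta(k\kappa)$. In each block, Proposition 4.2 lowers the $L^k$ norm from 4 to 2. Truncation raises it back to at most 4 and loses mass $O((\varepsilon^2k\kappa)^{r/2})$. A last block at level $t_{\min}$ mixes the surviving mass.

*Proof sketch of Theorem 2.2.* The exact diffusion lags behind $p_t$ and follows the tempered density proportional to $p_t^{1-\theta}$, where $\theta\approx\nu/2$. This is exact up to a Feynman–Kac weight, of the kind derived for tempered marginals in [SAO+25]. For log-concave data, both $\ln p_t$ and $t|\nabla\ln p_t|^2$ fluctuate by only $O(\sqrt d)$. So the tempering and the weight are negligible when $\nu\ll d^{-1/2}$, and no mixing is needed.

For the lower bounds, recall that a Gaussian lives on a thin shell, which moves by about $\sqrt d$ widths when $t$ halves. We reverse the restoring force on the outer edge of the shell, on a set of mass about $\varepsilon^r$. A particle that reaches this set is likely to be left behind. We track this loss using the scale function of the radial motion, a classical tool for one-dimensional diffusions.

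Let $Z=\ln(\chi_d^2/d)$ have density $\varrho$, tail $S(z)=\mathbb P(Z>z)$ and hazard rate $H=\varrho/S$. Put $z_u(x)=\ln\frac{|x|^2}{du}$.

**Proposition 4.3 (A potential for all schedules).** Let $d\ge d_0$ and $1/d\le\mu\le c\sqrt d$. There exist $a\in[0,3\sqrt{\ln d/d}]$, a function $\beta$, and a positive, strictly decreasing function $g$ such that, with $G_u(x)=u^{-\mu}g(z_u(x))$, the following hold.

1. If $x\ne0$ and $d+\langle x,s\rangle\ge\beta(z_u(x))$, then $\mathbb E\,G_u(x+hs+\sqrt{2h}\,\xi)\le G_u(x)$ for **every** $h>0$.
2. $G_u(x)$ is nondecreasing in $u$ and at most $(|x|^2/d)^{-\mu}$.
3. $\beta+2H\le2\mu+K\ln^2d+4H\mathbf 1_{(a,\infty)}$, and $\int_a^\infty H^j\varrho\lesssim\mu\,(d\ln d)^{(j-1)/2}$ for $1\le j\le r$.
4. $g(a)\gtrsim e^{-\mu a}$ and $\mathbb E(1-g(Z))_+\lesssim\mu\sqrt{\ln d/d}$.
5. $|\beta|\lesssim\sqrt{d\ln d}$, and $\beta$ is $O(d\ln d)$-Lipschitz and nondecreasing on $[a,\infty)$.

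*Proof sketch of Theorems 3.1 and 3.2.* Change the radial part of the true score just enough to meet the condition in part 1. Then neither a Langevin step nor a decrease of the level increases the expected potential. Reaching the target requires the potential to grow by a factor $e^{\Omega(\mu)}$. Part 3 bounds the score error and so determines how large $\mu$ can be. For Theorem 3.2 we widen the shell by a factor $\sqrt\kappa$, which makes its edge cheaper to corrupt.

## 5 Conclusion

Without a predictor, the required score accuracy depends polynomially on the dimension. The exponent is $1/4$ for every log-concave distribution. Under a log-Sobolev inequality, the worst-case exponent rises from $1/4$ to $1/2$ as $\kappa$ grows from $1$ to $d$. Three questions remain.

**Finer dependence.** Our bounds leave logarithmic gaps, and we do not claim that the dependence on $\delta$ in Theorem 2.2 is optimal. Its proof suggests that the fluctuations of $\ln p_t$ may determine the tolerance of a general distribution.

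**Schedules that reheat.** The lower bounds assume that the level never increases. Can a sampler do better by detecting that it has fallen behind and raising the level?

**Errors of trained networks.** Our estimates are worst-case. Their essential error is a radial force that is too weak on inputs slightly noisier than their label. It would be useful to know whether training produces such errors.

## A Computations

Let $x=X+\sqrt t\,\xi$, $\bar\xi=\xi-\mathbb E[\xi\mid x]$ and $v=\nabla\ln p_t$. Differentiating the convolution gives
$$v=-\frac{\mathbb E[\xi\mid x]}{\sqrt t},\quad \nabla v=\frac{\mathrm{Cov}(\xi\mid x)-I}{t},\quad \Delta v=-\frac{\mathbb E[|\bar\xi|^2\bar\xi\mid x]}{t^{3/2}},\quad \partial_tv=\tfrac12\Delta v+(\nabla v)v. \tag{2}$$

**Lemma A.1.** In the proof of Theorem 4.1, $\mathbb E_P|e''_\tau|^2\lesssim\eta d^2/t(\tau)$.

*Proof.* By Itô's formula, $v_\tau$ has drift $(1-\nu/2)\Delta v+(1-\nu)(\nabla v)v$ and diffusion matrix $\sqrt2\,\nabla v$. By (2) and Jensen's inequality, their $L^4(p_t)$ norms are $O((d/t)^{3/2})$ and $O(d/t)$, using the Frobenius norm for the matrix. Since $\|f_\tau\|_2\le4$, Cauchy–Schwarz gives the same bounds in $L^2(P)$ before time $\zeta$. With $t=t(\tau)$ and $h=\tau-\tau_i\le\eta t$, we obtain
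$$\mathbb E_P|e''_\tau|^2\lesssim h^2d^3/t^3+hd^2/t^2\le2\eta d^2/t.\qquad∎$$

**Lemma A.2 (cf. [CEL+22]).** For compactly supported Lipschitz $\phi$,
$$\int\phi^2|v|^2p_t\le4\int|\nabla\phi|^2p_t+\frac{2d}t\int\phi^2p_t .$$

*Proof.* Integration by parts shows that the left side equals $-2\int\phi\langle\nabla\phi,v\rangle p_t-\int\phi^2(\nabla\cdot v)p_t$. Use $-\nabla\cdot v\le d/t$ and $2|\phi||\nabla\phi||v|\le\frac12\phi^2|v|^2+2|\nabla\phi|^2$. ∎

**Lemma A.3.** If $j\ge1$ or $1-d/2<j\le0$, then for all $y\in\mathbb R^d$ and $w>0$,
$$\mathbb E|y+\sqrt w\,\xi|^{2j}\le\big(|y|^2+w(d+2j-2)\big)^j .$$

*Proof.* Write the right side as $A^j$. Since $j(j-1)\ge0$ and $|y|^2\le A$,
$$\tfrac12\Delta_yA^j=jdA^{j-1}+2j(j-1)|y|^2A^{j-2}\le\partial_wA^j.$$
So $A^j$ is a nonnegative supersolution of the heat equation. Apply Itô's formula and Fatou's lemma. ∎

## B Analysis for the upper bounds

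By convexity, $\mathrm{TV}(p_{t_{\max}},N(0,t_{\max}I_d))\le\mathbb E|X|/\sqrt{t_{\max}}\le\delta$. We may therefore start the algorithm from $p_{t_{\max}}$.

### B.1 Proof of Proposition 4.2

First let $f_0$ be smooth and compactly supported, and kill $Y$ when it leaves a large ball. Then $f_\tau$ is smooth in the ball and vanishes on its boundary, which justifies the computation below. The general case follows by enlarging the ball, approximating $f_0$ in $L^k$ and using Fatou's lemma.

Write $t=t(\tau)$, $\phi=f_\tau^{k/2}$, $F=\int\phi^2p_t$ and $\mathcal E=\int|\nabla\phi|^2p_t$. We have $\partial_\tau(f_\tau p_t)=\nabla\cdot(p_t\nabla f_\tau)$ and $\partial_\tau p_t=-\frac\nu2\Delta p_t$. Therefore
$$F'=-\frac{4(k-1)}k\mathcal E-(k-1)\nu\int\phi\langle\nabla\phi,\nabla\ln p_t\rangle p_t .$$
By Young's inequality and Lemma A.2, the last term is at most
$$\tfrac12\mathcal E+k^2\nu^2(2\mathcal E+dF/t)\le\mathcal E+F/(4\kappa t).$$
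Thus $F'\le-\mathcal E+F/(4\kappa t)$.

Since $f_\tau p_t$ has mass at most one, Hölder's inequality gives $(\int\phi\,p_t)^2\le F^{1-1/(k-1)}$. The Poincaré constant of $p_t$ is at most $C_{\rm P}+t\le\kappa t$, so
$$\mathcal E\ge F\big(1-F^{-1/(k-1)}\big)/(\kappa t).$$
Whenever $F\ge2^k$, it follows that $F'\le-F/(4\kappa t)$. Integrating proves the claim. ∎

### B.2 Proof of Theorem 2.1

**The schedule.** Set $\bar t_0=t_{\max}$ and $\bar t_{j+1}=\max\{t_{\min},(1-\frac12\sqrt{\kappa/d})\bar t_j\}$. This sequence reaches $t_{\min}$ at an index $J\lesssim\ell\sqrt{d/\kappa}$. In block $j=0,\dots,J$, lower the level linearly from $\bar t_j$ to $\bar t_{j+1}$ over time $3k\kappa\bar t_j$. Block $J$ stays at $t_{\min}$. Each block has
$$\nu\le\frac1{6k\sqrt{\kappa d}},\qquad 3k\kappa\le\mathcal A\le6k\kappa.$$
Use $n=\lceil6J(k\kappa d/\delta)^2\rceil$ equal steps per block. We may then take $\eta=6k\kappa/n\le1/d$, so that $d^2\eta\mathcal A\le6\delta^2/J$. Choose $k=K\ell$ with $K$ large enough that $(J+1)n4^{-k}\le\delta$.

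**Induction over blocks.** We construct measures $\rho_j$, dominated by the law of the algorithm at the start of block $j$, with $\|\rho_j/p_{\bar t_j}\|_k\le4$. Take $\rho_0=p_{t_{\max}}$.

Given $\rho_j$, start $P$ and $Q$ from it. By Proposition 4.2 the exact density has norm at most 4 throughout the block. At the end its norm is at most 2, because $4e^{-3/4}<2$. Apply Theorem 4.1(2) with $\zeta=\infty$, and let $\rho_{j+1}$ be the endpoint law of $Q'$. It has both required properties. Summing the losses gives
$$1-\rho_J(\mathbb R^d)\lesssim\delta+J(\varepsilon^2k\kappa)^{r/2}.$$

**The last block.** Start from $\rho_J$. By the Poincaré inequality, the exact density ends within $4e^{-3k}\lesssim\delta$ of the constant $\rho_J(\mathbb R^d)$ in $L^2(p_{t_{\min}})$. By Theorem 4.1(1), running the algorithm instead changes the endpoint law by $O(\delta+\varepsilon\sqrt{k\kappa})$. Adding the lost mass gives the theorem. ∎

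### B.3 Proof of Theorem 2.2

Let $k=K\ell$, $\theta=\delta/(k\sqrt d)$ and $\nu=2\theta/(1-\theta)$. Lower the level from $t_{\max}$ to $t_{\min}$ at speed $\nu$, so that $1\le\mathcal A\le\ell/(2\theta)$. Write $V=-\ln p_t$. Log-concavity and (2) give $0\preceq\nabla^2V\preceq I/t$. Let $\pi_\tau$ be the probability density proportional to $p_{t(\tau)}^{1-\theta}$.

**Tempering has little effect.** By Jensen's inequality, $\pi_\tau/p_t\le e^{\theta(V-\mathbb E_{p_t}V)}$. Fact D.2 then gives $\|\pi_\tau/p_t\|_{L^j(p_t)}\le e^{dj\theta^2}$ for $1\le j\le k$. Taking $j=k$ and $j=2$,
$$\|\pi_\tau/p_t\|_k\le2,\qquad\mathrm{TV}(\pi_\tau,p_t)\lesssim\delta. \tag{3}$$
So we may start both processes from $\pi_0$.

**The Feynman–Kac weight.** Let $\mathcal L^*\rho=\nabla\cdot(\nabla\rho+\rho\nabla V)$. For $\rho=p_t^{1-\theta}$, our choice of $\nu$ gives
$$\partial_\tau\rho=\theta\rho\,(\Delta V-|\nabla V|^2),\qquad\mathcal L^*\rho=\theta\rho\,\big(\Delta V-(1-\theta)|\nabla V|^2\big).$$
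Hence $\partial_\tau\rho=\mathcal L^*\rho-\theta^2|\nabla V|^2\rho$. All terms decay exponentially in $x$, so we can integrate and normalize:
$$\partial_\tau\pi_\tau=\mathcal L^*\pi_\tau-\theta^2\Psi_\tau\pi_\tau,\qquad\Psi_\tau=|\nabla V|^2-\mathbb E_{\pi_\tau}|\nabla V|^2.$$
Put $W_\tau=\exp(-\theta^2\int_0^\tau\Psi_{\tau'}(Y_{\tau'})\,d\tau')$. The Feynman–Kac formula gives the smallest nonnegative solution of this equation, by the maximum principle on increasing balls. Therefore
$$\mathbb E_P[W_\tau;\,Y_\tau\in E]\le\pi_\tau(E)\quad\text{for every Borel set }E. \tag{4}$$

**The weight stays near one.** Integration by parts gives
$$\mathbb E_{\pi_\tau}|\nabla V|^2=\frac{\mathbb E_{\pi_\tau}\Delta V}{1-\theta}\le\frac{2d}t.$$
Apply Fact D.3 to $|\nabla V|^2$, whose gradient is $2\nabla^2V\nabla V$. This yields
$$\mathbb E_{\pi_\tau}\Psi_\tau^2\le\frac4{1-\theta}\,\mathbb E_{\pi_\tau}\langle\nabla^2V\nabla V,\nabla V\rangle\le\frac{16d}{t^2}.$$
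If the Hessian is singular, add a vanishing quadratic to the potential of $\pi_\tau$ first.

Let $\zeta$ be the first time that $U_\tau=\theta^2\int_0^\tau|\Psi_{\tau'}(Y_{\tau'})|\,d\tau'$ reaches $\ln2$. Before $\zeta$ we have $W\ge1/2$, so (4) gives
$$P(Y_\tau\in\cdot\,,\ \tau<\zeta)\le2\pi_\tau. \tag{5}$$
Consequently $\mathbb E_PU_{\zeta\wedge T}\le8\theta^2\sqrt d\,\mathcal A\lesssim\delta$. This implies $P(\zeta\le T)\lesssim\delta$ and $\mathbb E_P(1-W_T)_+\lesssim\delta$. By (4) and (3), the law of $Y_T$ is within $O(\delta)$ of $\pi_T$, and hence of $p_{t_{\min}}$.

**Estimated scores.** By (3) and (5), Theorem 4.1 applies with this $\zeta$. Take $\eta=\delta^2/(d^2\mathcal A)$ and a grid with $n\le1+2\mathcal A/\eta$ steps. For large $K$ we have $n4^{-k}\le\delta$. Then $\mathrm{TV}(P,Q)\lesssim\delta+\varepsilon\sqrt{\mathcal A}$, where $\mathcal A\lesssim\ell^2\sqrt d/\delta$. ∎

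## C Analysis for the lower bounds

Throughout this appendix $d\ge d_0$, and $D(z)=\frac d2(e^z-1)=-(\ln\varrho)'(z)$. We use the estimates of Lemma D.5.

### C.1 Proof of Proposition 4.3

**Construction.** For $0\le a\le a_1:=3\sqrt{\ln d/d}$, let $\Lambda=H(a)$, so that $\sqrt d\lesssim\Lambda\lesssim\sqrt{d\ln d}$. Define
$$\lambda(z)=\begin{cases}-H(z),&z\le a,\\ \min\{\Lambda,\ \Lambda^2(z-a)-\Lambda\},&z\ge a,\end{cases}$$
$$\psi(z)=\exp\Big(-\int_{-\infty}^z\lambda\Big),\qquad g(z)=\mu\int_z^\infty e^{-\mu y}\psi(y)\,dy,\qquad\beta=2\mu+2\lambda+\Sigma .$$
Here $\Sigma$ is a large constant multiple of $\ln^2d$, fixed below.

Then $g''=-(\mu+\lambda)g'$, and $\psi=1/S$ on $(-\infty,a]$. The function $\psi$ increases from 1 and then decreases to 0. By Lemma D.5, there is $\Gamma=K\sqrt{d\ln d}$ such that $|\mu+\lambda|\le\Gamma$ and $\lambda$ is $\Gamma^2$-Lipschitz. In particular $|\beta|\le3\Gamma$, and part 5 holds.

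**Choice of $a$.** We choose $a$ so that
$$I(a):=\int_{\mathbb R}e^{-\mu y}(\psi(y)-1)\,dy=0.$$
To see that this is possible, we claim that
$$e^{\mu a}I(a)+\frac1\mu=\int_{-\infty}^ae^{\mu(a-y)}(\psi-1)\,dy+\int_a^\infty e^{\mu(a-y)}\psi\,dy\ \asymp\ \frac1{\varrho(a)}. \tag{6}$$
For the lower bound, use $\psi\ge1/S(a)$ on $[a,a+1/\Lambda]$ and $\Lambda S(a)=\varrho(a)$. For the upper bound, recall that $\mu\le c\sqrt d$ with $c$ small, and consider three ranges.

- For $y\ge a$, direct integration gives $\psi(y)\le e^{2-\Lambda(y-a)}/S(a)$.
- For $0\le y\le a$, we have $\int_y^aH\ge\frac{a-y}2H(a/2)\ge c'\Lambda(a-y)$. So $\psi(y)\le e^{-c'\Lambda(a-y)}/S(a)$.
- For $y\le0$, we have $\psi(y)-1\lesssim e^{-c'\sqrt d|y|}$. This range contributes $O(e^{\mu a}/\sqrt d)$, which is $O(1/\varrho(a))$ because $\varrho(a)\lesssim\sqrt d\,e^{-da^2/4}$.

Here $c'$ is an absolute constant independent of $c$. This proves (6).

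Now $\varrho(0)\asymp\sqrt d$ and $\varrho(a_1)\lesssim d^{-7/4}$, so $I(0)<0<I(a_1)$. By continuity $I$ has a zero $a$. At that zero, (6) gives
$$\varrho(a)\asymp\mu. \tag{7}$$

**Part 2.** Put $m(z)=e^{\mu z}g(z)$, so that $G_u(x)=(|x|^2/d)^{-\mu}m(z_u(x))$. We must show that $m\le1$ and that $m$ is nonincreasing. Since $I(a)=0$ and $\psi-1$ changes sign once, from positive to negative,
$$1-m(z)=\mu e^{\mu z}\int_{-\infty}^ze^{-\mu y}(\psi-1)\,dy\ge0. \tag{8}$$
Also $m'=\mu(m-\psi)$, which is nonpositive where $\psi\ge1$. If $\psi(z)<1$, then $\psi$ decreases on $[z,\infty)$. As $m(z)$ is a weighted average of $\psi$ over that ray, again $m(z)\le\psi(z)$.

**Part 3.** The first bound holds because $\lambda+H$ vanishes on $(-\infty,a]$ and is at most $2H$ beyond $a$.

Given $Z>a$, the excess $Z-a$ is stochastically dominated by an exponential variable of rate $\Lambda$, since $H$ increases. Moreover $H(a+y)\lesssim\Lambda+d(e^y-1)$ for $y\ge0$, and $d/\Lambda\lesssim\Lambda$. Hence
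$$\int_a^\infty H^j\varrho\lesssim\Lambda^jS(a)=\Lambda^{j-1}\varrho(a),$$
and (7) gives the second bound.

**Part 4.** Integrating over $[a,a+1/\Lambda]$ gives $g(a)\gtrsim\mu e^{-\mu a}/\varrho(a)\gtrsim e^{-\mu a}$. By (8), $1-g(0)\lesssim\mu/\sqrt d$. Finally,
$$\mathbb E\big(g(0)-g(Z)\big)_+=\int_0^\infty|g'|S\le\mu\int_0^\infty\psi S\le\mu\,(a+e^2/\Lambda).$$

**Part 1.** Write $z=z_u(x)$, $w=h/|x|^2$, $\bar d=d-\beta(z)\in[0.9d,1.1d]$ and $\alpha=(1-w\bar d)_+$. The hypothesis gives $|x+hs|\ge\alpha|x|$. The norm of an isotropic Gaussian vector is stochastically increasing in the norm of its mean. Since $g$ decreases, it suffices to prove
$$\mathbb E\,g(z+\Delta)\le g(z),\qquad\text{where }e^\Delta=|\alpha e_1+\sqrt{2w}\,\xi|^2 .$$

*Large steps: $w\ge15\Gamma/d^2$.* From $\mu+\lambda\le\Gamma$ we get, for either sign of $\Delta$,
$$g(z+\Delta)-g(z)\le|g'(z)|\,(e^{-\Gamma\Delta}-1)/\Gamma.$$
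By Lemma A.3, $\mathbb Ee^{-\Gamma\Delta}\le A^{-\Gamma}$ with $A=\alpha^2+2w(d-2\Gamma-2)$. If $w\bar d\le1$, then $A\ge1+w(w\bar d^2-12\Gamma)\ge1$. Otherwise $A\ge1.8d/\bar d>1$. In both cases the expected increment is nonpositive.

*Small steps: $w<15\Gamma/d^2$.* Now $w\bar d\le1$ and $w\Gamma^2\le1$. Put $U=e^\Delta-1$, so that
$$U-\mathbb EU=2\alpha\sqrt{2w}\,\xi_1+2w(|\xi|^2-d).$$
It follows that
$$\mathbb EU=2w\beta(z)+w^2\bar d^2=O(w\Gamma),\qquad\mathbb EU^2=8w+O(w^2\Gamma^2),\qquad\mathbb EU^6\lesssim w^3 .$$
Lemma A.3 with $j=\pm4\Gamma$ gives $\mathbb Ee^{4\Gamma|\Delta|}\lesssim1$.

Let $\phi(U)=(g(z+\ln(1+U))-g(z))/|g'(z)|$. Then $\phi'(0)=-1$ and $\phi''(0)=\mu+\lambda(z)+1$, and $|\phi'''(U)|\lesssim\Gamma^2e^{2\Gamma|\Delta|}$ almost everywhere. Taylor's formula and Cauchy–Schwarz give
$$\begin{aligned}\mathbb E\phi(U)&\le-2w\beta(z)-w^2\bar d^2+4w(\mu+\lambda(z)+1)+K\Gamma^2w^{3/2}\\&=-2(\Sigma-2)w-\bar d^2w^2+K\Gamma^2w^{3/2},\end{aligned}$$
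where $K$ does not depend on $\Sigma$. By the AM–GM inequality this is nonpositive once $8(\Sigma-2)\bar d^2\ge K^2\Gamma^4$. A large enough multiple of $\ln^2d$ satisfies this, which fixes $\Sigma$. ∎

We record one consequence of Lemma A.3 for later use. If $x\sim N(0,vI_d)$, then
$$\mathbb E(|x|^2/d)^{-\mu}\le(0.9v)^{-\mu}. \tag{9}$$

### C.2 Proof of Theorem 3.1

Rescale so that $t_{\max}=1$. Let $\mu=c\sqrt d\,\varepsilon^r(\ln d)^{-(r-1)/2}$. We may assume $\mu\ge1$, since otherwise the bound is trivial and the exact score serves as the estimate.

Assumption 1 gives $\mathbb P(|X|>d^{1/8})\le d^{-2r}$. As $t_{\min}\le1/9$, Gaussian concentration gives the claim about $p_{t_{\min}}$.

**The estimate.** Let $\chi:\mathbb R^d\to[0,1]$ be a radial cutoff that vanishes for $|x|^2\le d/8$, equals 1 for $|x|^2\ge d/4$, and has $|\nabla\chi|\lesssim1/|x|$. Put $b_t(x)=d+\langle x,\nabla\ln p_t(x)\rangle$ and
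$$s_t(x)=\nabla\ln p_t(x)+\chi(x)\,\big(\beta(z_t(x))-b_t(x)\big)_+\frac{x}{|x|^2}.$$
With $\hat x=x/|x|$, the added term is
$$\chi\cdot\Big(\frac{\beta(z_t)-d}{|x|}-\langle\hat x,\nabla\ln p_t\rangle\Big)_+\hat x.$$
On the support of $\chi$, Fact D.1 gives $|\nabla\ln p_t|\lesssim|x|/t$. The Lipschitz bound now follows from part 5 of Proposition 4.3 and the product rule.

**Accuracy.** Let $x=X+\sqrt t\,\xi$ and $\Xi=\sqrt t\,|s_t(x)-\nabla\ln p_t(x)|$. Since $\beta\le d$, we have $\Xi\le\sqrt t\,|\nabla\ln p_t(x)|$, so $\mathbb E\Xi^{2r}\lesssim d^r$ by (2). Any event of probability $O(d^{-2r})$ therefore contributes only $O(d^{-r/2})$ to $\mathbb E\Xi^r$. Call such events negligible. The event $|X|>d^{1/8}$ is one of them.

Suppose $t<1/16$. If $|X|\le d^{1/8}$ and $\chi(x)\ne0$, then $|\xi|\ge\sqrt{2d}-4d^{1/8}$, which is negligible. So $\mathbb E\Xi^r\lesssim d^{-r/2}$.

Suppose $t\ge1/16$, and write $z=z_t(x)$. By (2),
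$$b_t(x)=-2D(z)+t^{-1}\mathbb E[\langle x,X\rangle\mid x].$$
The last term has $L^r$ norm at most $16\,\big\||X|^2+\sqrt t\langle\xi,X\rangle\big\|_r\lesssim1$.

The event $z>d^{-1/4}$ is negligible by Gaussian concentration. For $\vartheta$ uniform on the unit sphere, $\mathbb Ee^{\langle y,\vartheta\rangle}\le e^{|y|^2/(2d)}$. Hence the density of $z$ given $X$ is at most
$$\varrho(z)\exp\Big(\frac{|X|^2}{2t}(e^z-1)\Big).$$
This is $O(\varrho(z))$ when $|X|\le d^{1/8}$ and $z\le d^{-1/4}$. Using $D\le H$, $\sqrt t\,\chi/|x|\le\sqrt{8/d}$ and part 3, we obtain
$$\mathbb E\Xi^r\lesssim d^{-r/2}\Big(\mu^r+\ln^{2r}d+\int_a^\infty H^r\varrho\Big)\lesssim\frac{\mu\,(\ln d)^{(r-1)/2}}{\sqrt d}.$$
So Assumption 2 holds at every level when $c$ is small.

**Failure.** Let $u_i=\max\{t_i,1/4\}$ for $i<N$, let $u_N=1/4$, and put $\Theta=4^\mu g(a)$. We claim that $\min\{\Theta,G_{u_i}(x_i)\}$ is a supermartingale.

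There is nothing to check when $G_{u_i}(x_i)\ge\Theta$. Otherwise part 2 gives $G_{1/4}(x_i)<\Theta$, so $z_{1/4}(x_i)>a$ and $\chi(x_i)=1$. Therefore
$$d+\langle x_i,s_{t_i}(x_i)\rangle\ge\beta(z_{t_i}(x_i))\ge\beta(z_{u_i}(x_i)).$$
The last step is an equality if $t_i\ge1/4$, and otherwise uses that $\beta$ is nondecreasing on $[a,\infty)$. Parts 1 and 2 now prove the claim.

If $|x_N|^2\le d/4$, then $G_{1/4}(x_N)\ge\Theta$. By (9) and part 4,
$$\mathbb P(|x_N|^2\le d/4)\le\frac{0.9^{-\mu}}{4^\mu g(a)}\lesssim2^{-\mu}.\qquad∎$$

### C.3 Proof of Theorem 3.2

Rescale so that $t_{\min}=1$, and let $\omega=\sqrt{\kappa/d}\le1$. Let $p$ be the law of $\sqrt R\,\xi$, with $R$ uniform on $[1,1+\omega]$ and independent of $\xi$. Lemma D.6 gives its log-Sobolev and Lipschitz constants. The law $p_t$ is the mixture of $N(0,vI_d)$ with $v$ uniform on $[1+t,u(t)]$, where $u(t)=1+t+\omega$.

Take $\mu=\min\{1,c\sqrt{\kappa d}\,\varepsilon^2\}\ge1/d$, and define $b_t$ as in Section C.2. Use the exact score for $t>8$. For $t\le8$, put $z=z_{u(t)}(x)$ and
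$$s_t(x)=\nabla\ln p_t(x)+\big(\beta(z)-b_t(x)\big)_+\frac x{|x|^2}.$$

**Accuracy.** We have $b_t=d-|x|^2\,\mathbb E[1/v\mid x]\ge d-|x|^2/2$. So the added term vanishes for $|x|^2\le d$.

Given $x$, the variable $y=z_v(x)$ has density proportional to $e^{-y}\varrho(y)$ on an interval with left endpoint $z$. This is the law of $Z$ given $Z>z$, reweighted by a nonincreasing function. Since $D$ increases,
$$b_t(x)=-2\,\mathbb E[D(y)\mid x]\ge-2\,\mathbb E[D(Z)\mid Z>z]=-2H(z).$$

With $u=u(t)\le10$, the density of $z$ under $p_t$ is
$$\frac1\omega\int_{1+t}^{u}\varrho\big(z+\ln(u/v)\big)\,dv\le\frac{10}\omega S(z).$$
Since $H^2S=H\varrho$, part 3 with $j=1$ gives
$$t\,\mathbb E_{p_t}|s_t-\nabla\ln p_t|^2\lesssim\frac1d\Big(\ln^4d+\frac1\omega\int_a^\infty H\varrho\Big)\lesssim\frac{\ln^4d}d+\frac\mu{\sqrt{\kappa d}} .$$
Thus Assumption 2 holds when $K$ is large and $c$ is small.

**Failure.** While $t_i>8$, the drift at $x$ is $-x$ times a number in $[0,1/9]$. So
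$$|x_i+h_is_{t_i}(x_i)|\ge(1-h_i/9)_+|x_i|.$$
Also $9(1-h/9)_+^2+2h\ge9$ for every $h>0$, and $t_{\max}\ge9$. By induction, $|x_i|$ stochastically dominates the norm of an $N(0,9I_d)$ vector, up to and including the first index $i$ at which $t_i\le8$ or $i=N$.

From that index on, parts 1 and 2 apply with $u=u(t_i)$. By (9) and $u(1)\le3$,
$$\mathbb E\,g(z_{u(1)}(x_N))\le(3/8.1)^\mu\le2^{-\mu}\le1-\mu/2 .$$

Under $p_1$, the variable $z_{u(1)}(x)$ is stochastically smaller than $Z$. By part 4, the test function $\min\{1,g(z_{u(1)}(x))\}$ has mean at least $1-O(\mu\sqrt{\ln d/d})$ under $p_1$. It takes values in $[0,1]$, so $\mathrm{TV}(q,p_1)\ge\mu/3$. ∎

## D Useful facts

**Fact D.1 ([PW16, Proposition 2]).** For all $x$, $|\nabla\ln p_t(x)|\le(3|x|+4\mathbb E|X|)/t$.

**Fact D.2 ([FMW16]).** If $e^{-V}$ is a log-concave probability density on $\mathbb R^d$ and $0\le\alpha\le1/2$, then under this density
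$$\mathbb Ee^{\alpha(V-\mathbb EV)}\le e^{d(-\alpha-\ln(1-\alpha))}\le e^{d\alpha^2}.$$

**Fact D.3 (Brascamp–Lieb; [BGL14, Section 4.9]).** If $\pi\propto e^{-U}$ with $\nabla^2U\succ0$, then $\mathrm{Var}_\pi F\le\mathbb E_\pi\langle(\nabla^2U)^{-1}\nabla F,\nabla F\rangle$.

**Fact D.4 (Tightening; [BGL14, Proposition 5.1.3]).** Suppose a measure has Poincaré constant $C_{\rm P}$ and satisfies $\mathrm{Ent}(F^2)\le A\,\mathbb E|\nabla F|^2+B\,\mathbb EF^2$ for all $F$. Then $\mathrm{Ent}(F^2)\le(A+(B+2)C_{\rm P})\,\mathbb E|\nabla F|^2$.

**Lemma D.5 (The log-chi-square law).** We have $\varrho(z)=\varrho(0)e^{-\frac d2(e^z-1-z)}$ with $\varrho(0)\asymp\sqrt d$, and:

1. $H(z)=\mathbb E[D(Z)\mid Z>z]\ge D(z)$, and $H'=H(H-D)\ge0$.
2. For $z\ge0$: $H\asymp\sqrt d+D$, $\ H'\le H^2$, and $\varrho(z)\le\varrho(0)e^{-dz^2/4}$.
3. For $z\le0$: $S\asymp1$, $\ H'\lesssim d$, and $1-S(z)\lesssim e^{-c\sqrt d|z|}$.

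*Proof.* The density comes from a change of variables and Stirling's formula. Part 1 follows from $\varrho'=-D\varrho$. For $z\ge0$,
$$\frac1{H(z)}=\int_0^\infty e^{-D(z)y-\frac d2e^z(e^y-1-y)}\,dy\asymp\frac1{D(z)+\sqrt{de^z}},$$
and $de^z=d+2D(z)$. This gives part 2 and also $S(0)\asymp1$. For $z\le0$, log-concavity gives $\varrho(z)\lesssim\sqrt d\,e^{-c\sqrt d|z|}$, and $|D(z)|\le d|z|/2$. Part 3 follows. ∎

**Lemma D.6 (The scale mixture).** The distribution $p$ of Section C.3 has $C_{\rm LS}\lesssim\kappa$, and $\nabla\ln p_t$ is $O(1)$-Lipschitz for all $t\ge0$.

*Proof.* Let $\mathbb E_pF^2=1$ and $\mathcal E=\mathbb E_p|\nabla F|^2$. Put $m_j(v)=\mathbb E\,F(\sqrt v\,\xi)^j$. Given $R$, the law is Gaussian, with Poincaré and log-Sobolev constants at most 2.

We have $m_1'(v)^2\le d\,\mathbb E[|\nabla F|^2\mid R=v]$. The Poincaré inequality on an interval of length $\omega$ then gives $\mathrm{Var}\,m_1(R)\le\kappa\mathcal E$. Hence $C_{\rm P}\le2+\kappa$.

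Lemma A.2 for the standard Gaussian gives $\mathbb E[F^2|\xi|^2]\le2d+8\mathcal E$. Therefore
$$\mathrm{Ent}\,m_2(R)\le\sup m_2-1\le\int_1^{1+\omega}|m_2'|\le\omega\sqrt{\mathcal E(2d+8\mathcal E)}\le1+(\kappa+3)\mathcal E .$$
So $\mathrm{Ent}_p(F^2)\le(\kappa+7)\mathcal E+1$, and Fact D.4 gives $C_{\rm LS}\lesssim\kappa$.

For smoothness, let $y$ be the inverse variance of the mixture component. Then
$$\nabla^2\ln p_t=-\mathbb E[y\mid x]\,I+\mathrm{Var}(y\mid x)\,xx^\top.$$
Given $x$, the density of $y$ is proportional to $y^{d/2-2}e^{-y|x|^2/2}$ on an interval $[y_1,y_2]$ with $y_2\le\min\{1,2y_1\}$. If $|x|^2\le2d/y_1$, strong log-concavity gives $\mathrm{Var}(y\mid x)\lesssim y_2^2/d$. Otherwise the log-density has slope at most $-|x|^2/4$, so $\mathrm{Var}(y\mid x)\lesssim|x|^{-4}$. In both cases $|x|^2\,\mathrm{Var}(y\mid x)\lesssim1$. ∎
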